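# THE PRICE OF ADAPTIVITY FOR TENSOR ENTRIES: AN EXACT EXPONENT FOR WELL-CONDITIONED RANK-ONE BANDIT LOGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A tensor bandit chooses which entries to observe, and these choices can bias later inference. The analysis of Rotated Inferential Tensor Elimination (RITE) bounds Frobenius error through the tangent-space information in the log. Its confidence intervals, however, need separate randomized draws of a prespecified target. We ask how much tangent information alone can certify about one entry.

Consider an order-$d$ tensor of side $p$, an accurate rank-one pilot with loadings of comparable magnitude, and an adaptive log whose tangent information lies between $N$ and $\kappa N$. We prove that tangent least squares exceeds the fixed-design standard error by at most $p^{\gamma}$, up to logarithms, where
$$\gamma=\frac{\log(d-1)}{2\log\left\{(d-1)\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\right\}}.$$
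The exponent is exact. For fixed $d\ge3$ and $\kappa>1$, large $p$, and long logs, we construct a policy under which every valid 95% interval pays this factor, up to a logarithm, with constant probability on some instance. This holds with Gaussian noise and a known policy. The price is therefore polylogarithmic for rank-one matrices and polynomial for higher orders. For incoherent pilots of general Tucker rank, balanced slice counts give an exponent below $1/2$, and balanced pair counts give exponent zero.

## 1 INTRODUCTION

An advertising platform that selects a segment, a product, and a channel accumulates noisy observations of a reward tensor. It may later want the mean reward of one combination. Low rank lets it borrow information from other combinations, but those were selected using earlier rewards. The borrowed information can therefore carry selection bias.

RITE (Anonymous, 2027) adds inference to tensor elimination (Zhou et al., 2024). Its Theorem 1 bounds Frobenius error using the smallest eigenvalue of the weighted information on the Tucker tangent space. Converting that bound to one entry by Cauchy–Schwarz loses a factor $\sqrt{D}$ over the standard error, where $D\asymp p$ is the model dimension. Its Theorem 2 avoids this loss by sampling the target with known positive probability. The entrywise results of Chen et al. (2019) and Ma & Xia (2024) concern nonadaptive samples.

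In general linear models, the loss is real. Khamaru et al. (2021) prove a minimax lower bound of order $D\log T$ for normalized squared error. Lin et al. (2023) reduce the dimension factor when most covariates are i.i.d. Lai & Wei (1982) and Shen et al. (2026) obtain normal limits under stability conditions.

A bounded condition number does not protect least squares in these models. Observe $D-1$ coordinates of a zero parameter, let $w$ be the normalized response vector, and then use the covariate $e_D+\zeta w$. The design has singular values in $[1-\zeta,1+\zeta]$, yet the last coordinate has error of order $\zeta\sqrt D$. A version of this standard example appears in Chandak et al. (2026, Appendix C).

One-hot tensor actions behave differently because each involves only $d$ factor rows. Bias must pass from row to row to reach the target. A step can multiply it by $d-1$, while good conditioning forces the number of participating rows to grow geometrically with their distance from the target. We show that this competition determines the exponent $\gamma$ exactly in rank one.

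The upper bound uses the iteration of Moser (1961) and a $d$-variable analogue of the two-point Stroock–Varopoulos inequality, which we prove. It resembles the higher-integrability theorem of Meyers (1963). The lower bound combines a layered design with the stopping rule for feedback codes in Polyanskiy et al. (2011). Elder (2016) earlier used codes to concentrate posterior uncertainty in one direction.

## 2 TENSOR BANDIT MODEL AND NOTATION

### 2.1 Notation and Tensor Algebra

Let $d,p\ge2$ and $b=d-1$. An action is an index $i\in[p]^d$, with one-hot tensor $\mathcal A(i)$. We write $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the Frobenius and maximum-entry norms.

A pilot $\mathcal T^0$ is fixed before the log begins, for example by conditioning on a warm-up. Let $U_1,\dots,U_d$ be its orthonormal Tucker factors. Let $\mathbb T$ be the tangent space at $\mathcal T^0$ to the tensors of the same Tucker rank, and let $\mathcal P$ project orthogonally onto $\mathbb T$.

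### 2.2 Bandit Model and Effective Information

For at most $T$ rounds, a policy selects $I_t$ and a weight $\omega_t\in[0,1]$, and then observes $Y_t=\mathcal T^\star_{I_t}+\xi_t$. For deterministic $N>0$ and $\kappa>1$, let $\mathcal D$ be the event
$$N\|\Delta\|_F^2\le\sum_t\omega_t\Delta_{I_t}^2\le\kappa N\|\Delta\|_F^2\qquad\text{for all }\Delta\in\mathbb T.\tag{1}$$
RITE's capped weights, multiplied by its cap $\pi_{\min}$, are admissible. In that case $N$ plays the role of $\pi_{\min}N^{\rm eff}$. Our benchmark is
$$\mathrm{se}=\sigma\sqrt{p^{1-d}/N}.$$
Under Assumption 3 below, this is the order of the standard error of an entry for a fixed, unit-weight design satisfying (1), with noise variance $\sigma^2$. Uniform sampling gives $\mathrm{se}=\sigma\sqrt{p/T}$.

## 3 TANGENT LEAST SQUARES

We use one Gauss–Newton step on the weighted loss:
$$\widehat{\mathcal T}=\mathcal T^0+\arg\min_{\Delta\in\mathbb T}\sum_t\omega_t\,(Y_t-\mathcal T^0_{I_t}-\Delta_{I_t})^2.$$
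The minimizer is unique on $\mathcal D$, and $\mathcal D$ can be checked from the log. With unit weights, the estimator needs no propensities, batch structure, or prespecified target.

## 4 THEORETICAL ANALYSIS

Constants $c,C$ depend only on $d$, $\kappa$, and the parameters $\mu,B$ below.

### 4.1 Entrywise Error in Rank One

**Assumption 1 (Noise).** Given the past, $I_t$, and $\omega_t$, the noise $\xi_t$ is mean-zero and $\sigma$-sub-Gaussian.

**Assumption 2 (Pilot).** Every row of every $U_j$ has squared norm at most $\mu/p$. Moreover, $\mathcal T^\star=\mathcal T^0+\Delta^\star+\mathcal R$, with $\Delta^\star\in\mathbb T$ and $\|\mathcal R\|_\infty\le\sigma/\sqrt T$.

When the pilot and the truth have the same rank, $\mathcal R$ is quadratic in the pilot error. The second condition is thus the usual $T^{-1/4}$ requirement for a one-step estimator.

**Assumption 3 (Comparable Rank-One Loadings).** The pilot has rank one, and $U_j(a)^2\ge1/(\mu p)$ for all $j,a$.

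Put $\rho_*=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $\gamma=\log b/\{2\log(b/\rho_*)\}$.

**Theorem 1 (Entrywise Error).** *Under Assumptions 1–3, for every policy and every $\alpha\in(0,1)$,*
$$\Pr\Big(\mathcal D\cap\Big\{\|\widehat{\mathcal T}-\mathcal T^\star\|_\infty>C\,p^{\gamma}\log p\,\sqrt{\log(p/\alpha)}\;\mathrm{se}\Big\}\Big)\le\alpha.$$

This gives simultaneous intervals for all entries and gaps, reported whenever $\mathcal D$ holds. The exponent is zero for matrices. For $d\ge3$, it increases from $0$ to $1/2$ as $\kappa$ increases from $1$ to infinity. For example, $d=3$ and $\kappa=9$ give $\gamma=1/4$.

### 4.2 A Matching Lower Bound

**Theorem 2 (Optimality of the Exponent).** *Fix $d\ge3$ and $\kappa>1$. Let $\mathcal T^0$ be the all-ones tensor, let $\omega_t=1$, and let the noise be i.i.d. Gaussian with variance $\sigma^2>0$. For all sufficiently large $p$ and all $N\ge p^5(1+\sigma^2)$, there are a deterministic policy with $T\le CNp^d$ and a finite family $\Theta$ of rank-one tensors such that:*

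1. *Assumptions 1–3 hold throughout $\Theta$, and (1) holds for every possible log.*
2. *Every interval for $\mathcal T^\star_{1,\dots,1}$ with coverage at least $0.95$ throughout $\Theta$ satisfies*
$$\max_{\mathcal T^\star\in\Theta}\Pr\Big(\text{length}\ge \frac{c\,p^\gamma}{\log p}\,\mathrm{se}\Big)\ge\frac1{25}.$$

*The interval may depend on the policy and on $\Theta$. The same conclusion holds for the gap $\mathcal T^\star_{1,\dots,1}-\mathcal T^\star_{p,\dots,p}$.*

Thus no debiasing method improves the worst-case exponent of least squares under (1). The policy is constructed for this purpose and never samples the target. The result is therefore consistent with RITE's normal limit.

### 4.3 General Tucker Ranks

Let $n_j(a)$ be the total weight of pulls with index $a$ in mode $j$. Let $n_{jl}(a,a')$ be the total weight of those that also have index $a'$ in mode $l\ne j$. Define
$$\mathcal D_1=\mathcal D\cap\{\max n_j(a)\le BNp^{d-1}\},\qquad \mathcal D_2=\mathcal D\cap\{\max n_{jl}(a,a')\le BNp^{d-2}\}.$$

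**Theorem 3 (Balanced Counts).** *Suppose Assumptions 1–2 hold. Put $\zeta=(\kappa-1)/(\kappa+1)$ and $\gamma'=\log L/\{2\log(L/\zeta)\}<1/2$, where $L\ge2$ is a suitable constant depending only on $d,\mu,B$. Outside an event of probability at most $\alpha$,*
$$\|\widehat{\mathcal T}-\mathcal T^\star\|_\infty\le C\sqrt{\log(p/\alpha)}\;\mathrm{se}\times\begin{cases}p^{\gamma'}&\text{on }\mathcal D_1,\\ 1&\text{on }\mathcal D_2.\end{cases}$$

The logs in Theorem 2 satisfy $\mathcal D_1$ with $B=\kappa$, since slice indicators are tangent at the all-ones tensor. Balanced slices therefore cannot replace balanced pairs. Pair counts constrain directions outside the tangent space, as does RITE's envelope condition on sums and differences of secants. We do not determine the exact exponent for higher ranks, or the optimal logarithmic factor in rank one.

## SUPPLEMENTARY MATERIAL

## S.1 TECHNICAL PRELIMINARIES

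The tangent projection is an orthogonal sum $\mathcal P=\mathcal P_0+\sum_{j=1}^d\mathcal P_j$ (Koch & Lubich, 2010). Here $\mathcal P_0=\bigotimes_jU_jU_j^\top$. On mode-$j$ unfoldings, $\mathcal P_j$ acts as
$$X\mapsto(I-U_jU_j^\top)XW_jW_j^\top,$$
where $W_j$ is an orthonormal basis for the row space of the pilot's unfolding. This space lies in the span of $\bigotimes_{l\ne j}U_l$, so rows of $W_j$ have squared norm at most $(\mu/p)^{d-1}$. Consequently,
$$|\langle\mathcal P\mathcal A(i),\mathcal A(i')\rangle|\le C_{d,\mu}\,p^{-d}\Big(1+p\sum_j\mathbf 1\{i_j=i'_j\}\Big),\tag{2}$$
$$\|\Delta\|_\infty\le Cp^{(1-d)/2}\|\Delta\|_F\qquad(\Delta\in\mathbb T).\tag{3}$$

On $\mathcal D$, write $\widehat{\mathcal T}-\mathcal T^\star=\Delta_\xi+\Delta_{\mathcal R}-\mathcal R$. The first two terms are the least-squares fits to the noise and to $\mathcal R$.

Least squares contracts the weighted empirical norm, so $N\|\Delta_{\mathcal R}\|_F^2\le T\|\mathcal R\|_\infty^2\le\sigma^2$. Also, (1) and (3) give $N\le CTp^{1-d}$. Hence $\|\Delta_{\mathcal R}-\mathcal R\|_\infty\le C\,\mathrm{se}$, and the upper bounds need only control $\Delta_\xi$.

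For coefficients $a_t$ chosen before $\xi_t$, the exponential supermartingale gives
$$\Pr\Big(\Big|\sum_ta_t\xi_t\Big|>x,\ \sum_ta_t^2\le v\Big)\le2e^{-x^2/(2\sigma^2v)}.\tag{4}$$

We call a pair $(j,a)\in[d]\times[p]$ a *vertex*. An action contains one vertex from each mode. For a function $f$ on vertices, write $f(i)=\sum_jf_j(i_j)$.

The exact exponent comes from the following inequality, proved in Section S.5.

**Lemma S.1.** *Let $s>1$ and $\lambda=b^{s-1}$. For $v\in\mathbb R^d$, put $P=\sum_{v_j>0}v_j^s$ and $Q=\sum_{v_j<0}|v_j|^s$. Then*
$$s\Big(\sum_jv_j\Big)\Big(\sum_j\operatorname{sgn}(v_j)|v_j|^{2s-1}\Big)\ge(P-\lambda Q)(P-Q/\lambda).$$

Equality holds at $v=(b,-1,\dots,-1)$. This pattern also underlies the lower bound.

## S.2 PROOF OF THE ENTRYWISE BOUND

### S.2.1 Step 0: Vertex Coordinates

In rank one, tangent tensors have the form $\Delta_i=\mathcal T^0_if(i)$. Give vertex $(j,a)$ mass $\pi(j,a)=U_j(a)^2\asymp1/p$. In this section, norms of vertex functions are $L^q(\pi)$ norms; the total mass is $d$. Define
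$$\mathcal E(f,g)=\frac{\sum_t\omega_t(\mathcal T^0_{I_t})^2f(I_t)g(I_t)}{N\|\mathcal T^0\|_F^2}.$$
With $\bar f_j=\sum_a\pi(j,a)f_j(a)$, we have
$$\|\Delta\|_F^2/\|\mathcal T^0\|_F^2=\|f\|_2^2+\sum_{j\ne l}\bar f_j\bar f_l.$$
Thus, on $\mathcal D$, every vertex function $g$ satisfies
$$\|g\|_2^2-\|g\|_1^2\le\mathcal E(g,g)\le\kappa(\|g\|_2^2+\|g\|_1^2).\tag{5}$$

### S.2.2 Step 1: The Score

Let $f$ represent $\Delta_\xi$. The normal equations are $\mathcal E(f,g)=\sum_v\pi(v)S_vg_v$ for all $g$, where
$$S_v=\frac{\sum_{t:\,v\in I_t}\omega_t\mathcal T^0_{I_t}\xi_t}{N\|\mathcal T^0\|_F^2\,\pi(v)}.$$
Applying (1) to the indicator of $v$ bounds the sum of squared coefficients in the numerator by $\kappa N\|\mathcal T^0\|_F^2\pi(v)$. By (4) and a union bound, outside an event of probability $\alpha$, the event $\mathcal D$ implies
$$\max_v|S_v|\le\eta:=\frac{C\sigma}{\|\mathcal T^0\|_F}\sqrt{\frac{p\log(p/\alpha)}N}.$$

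Adding constants with zero sum to the $f_j$ leaves $\Delta_\xi$ unchanged, so we may make all $\bar f_j$ equal. Then $\|f\|_2^2\le\mathcal E(f,f)\le\eta\|f\|_1$, which gives $\|f\|_2\le\sqrt d\,\eta$.

### S.2.3 Step 2: Higher Moments

Fix $s>1$ with $\lambda=b^{s-1}<1/\rho_*$, and put $a_\pm=(\lambda\pm1)^2/(4\lambda)$. The right side of Lemma S.1 equals $a_+(P-Q)^2-a_-(P+Q)^2$.

Set $g=\operatorname{sgn}(f)|f|^{2s-1}$ and $u=\operatorname{sgn}(f)|f|^s$. Apply the lemma to every pulled action, and then use (5):
$$s\,\mathcal E(f,g)\ge a_+\mathcal E(u,u)-a_-\mathcal E(|u|,|u|)\ge\delta_s\|f\|_{2s}^{2s}-C\|f\|_s^{2s}.$$
Here $\delta_s=a_+-\kappa a_-=1-(\kappa-1)a_-$. It decreases in $\lambda\ge1$ and has a simple zero at $\lambda=1/\rho_*$.

The normal equations and Hölder's inequality give $\mathcal E(f,g)\le\sqrt d\,\eta\|f\|_{2s}^{2s-1}$. Therefore
$$\|f\|_{2s}\le\max\big\{Cs\eta/\delta_s,\ (C/\delta_s)^{1/(2s)}\|f\|_s\big\}.\tag{6}$$

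### S.2.4 Completion of the Proof

Bounded $p$ is covered by the $L^2$ bound, so assume that $p$ is large.

For $d\ge3$, the zero of $\delta_s$ is $s_*=1/(2\gamma)$. Take $s_0=s_*-1/\log p$, so that $\delta_{s_0}\ge c/\log p$. For $d=2$, we have $\delta_s=1$ for every $s$, and we take $s_0=\log p$.

Apply (6) at $s_0,s_0/2,s_0/4,\dots$ while these exceed one. All steps after the first have $\delta_s\ge c$. The exponents $1/(2s)$ sum to at most one, and the final norm has index at most two. It follows that $\|f\|_{2s_0}\le C\eta\log p$. Hence
$$\max_v|f_v|\le(\mu p)^{1/(2s_0)}\|f\|_{2s_0}\le Cp^\gamma\eta\log p.$$
Multiplying by $d\|\mathcal T^0\|_\infty\le Cp^{-d/2}\|\mathcal T^0\|_F$ proves Theorem 1. ∎

## S.3 PROOF OF THE LOWER BOUND

Step 0 defines the tensors, and Steps 1 and 2 define the policy. Step 3 verifies (1). Step 4 compares two priors with separated target values. All $o(1)$ terms refer to $p\to\infty$ and are uniform in $N$.

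### S.3.1 Step 0: Layers and Tensors

Let $c_1\in(0,1)$ be the absolute constant from Step 1, and let $C_1$ be chosen in Step 3. Set
$$\rho=\rho_*-\frac{C_1}{\log p},\qquad m=\Big\lfloor\frac p{\log^2p}\Big\rfloor,\qquad m'=\lfloor c_1m\rfloor,\qquad n=\Big\lfloor\frac{Np^{d-1}}{(1-\rho_*)^2}\Big\rfloor.$$
Define $\ell_0=1$ and $\ell_{j+1}=\lceil(b/\rho)^2\ell_j\rceil$. Let $k$ be the largest integer with $2\ell_k\le\rho^2m'$. Since $\ell_j\asymp(b/\rho)^{2j}$, we have $(b/\rho)^{2k}\asymp m$. Thus
$$c\,p^\gamma/\log p\le b^k\le\sqrt p.\tag{7}$$

Partition $[p]$ into layers $L_0=\{1\},L_1,\dots,L_k$ with $|L_j|=\ell_j$, a *pool* of size $m$, and a *bulk* $O$ containing the index $p$. Use this partition in every mode. At most $2m$ indices lie outside the bulk.

Define vectors in $\mathbb R^d$ by
$$x^{(k)}=(1,0,\dots,0),\qquad x^{(j)}_l=-\sum_{l'\ne l}x^{(j+1)}_{l'}.$$
Then $\sum_lx_l^{(0)}=(-b)^k$ and $\|x^{(j)}\|_1\le b^k$.

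For $z\in\{\pm1\}$ and $\vartheta^{(2)},\vartheta^{(3)}\in\{\pm1\}^m$, define a vertex function $f$ as follows. It equals $zx_l^{(j)}$ on layer $L_j$ of mode $l$. It equals $\vartheta^{(2)}$ and $\vartheta^{(3)}$ on the pools of modes 2 and 3. It is zero elsewhere. Let $\Theta$ consist of the rank-one tensors
$$\mathcal T^\star_i=e^{hf(i)},\qquad\sinh h=\sigma/\sqrt n.$$

The policy will use at most $T=2pn$ pulls. Since $n\ge p^{d+4}(1+\sigma^2)$,
$$|e^{hf(i)}-1-hf(i)|\le Cp\sigma^2/n\le\sigma/\sqrt T.$$
Assumptions 2–3 therefore hold with $\mu=1$.

### S.3.2 Step 1: Sampling the Two Pools

To *anchor* a vertex is to cycle through the actions that contain it and have bulk indices in all other modes. We treat the pools of modes 2 and 3 separately, by the same rule.

In each round, make one anchoring pull for every pool vertex. A vertex with sign $\vartheta_a$ has mean reward $\cosh h+\vartheta_a\sinh h$. After $n\tau$ rounds, the sum of its values $(Y-\cosh h)/(\sigma\sqrt n)$ is
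$$Z_a(\tau)=\tau\vartheta_a+\beta_a(\tau),$$
for independent standard Brownian motions $\beta_a$.

Let $\mathbb P_w$ be the law of the record when $\vartheta=w$. Let $\mathbb P_0$ be its average over uniform signs. The likelihood ratio is
$$\Lambda_\tau(w)=\prod_a\frac{e^{w_aZ_a(\tau)}}{\cosh Z_a(\tau)}.$$
Under $\mathbb P_w$, its logarithm has variance $O(m)$ for $\tau\le2$ and mean $mI(\tau)$. Here $I(\tau)=\mathbb E[Z-\log\cosh Z]$, with $Z$ Gaussian of mean and variance $\tau$. Itô's formula gives $I'(\tau)=\frac12\mathbb E(1-\tanh Z)^2>0$.

Fix a codebook $w^1,\dots,w^R\in\{\pm1\}^m$, where $R=\lceil e^{mI(1)}\rceil$. Choose a multiple $\delta$ of $1/n$ in $[1/\log p,2/\log p]$. Inspect the record on a grid of $O(m^4)$ multiples of $1/n$, running from $1-\delta$ to $1+\delta$ with mesh at most $m^{-4}$.

Stop at the first inspection at which some $\Lambda_\tau(w^r)\ge3R$, and name the smallest such index $\hat r$. If this never occurs, stop at $1+\delta$ and name index 1. Write $\hat\tau$ for the stopping time and $\hat w=w^{\hat r}$.

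Divide $[0,1]$ into $\lceil m^{2/3}\rceil$ equal bins. Call the record *good* if:

- $\Lambda_{\hat\tau}(\hat w)\le3R\exp(2m^{-1/2})$; and
- for each bin and each sign, at least $c_1m^{1/3}$ coordinates have $Z_a(\hat\tau)$ in that bin and $\hat w_a$ equal to that sign.

Define a measure on stopped records by
$$\nu(E)=\frac1R\sum_r\mathbb P_{w^r}(E,\ \text{good},\ \hat r=r).$$

**Lemma S.2.** *For some codebook, $\nu$ has mass at least $2/3-o(1)$, and $\nu\le(3+o(1))\mathbb P_0$.*

*Proof.* The density of $\nu$ with respect to $\mathbb P_0$ is $\Lambda_{\hat\tau}(\hat w)\mathbf 1\{\text{good}\}/R$. This proves the second claim for every codebook.

For the first claim, draw the codewords independently and uniformly. The process $Z$ then has law $\mathbb P_0$ and is independent of every false codeword. By Ville's inequality, the probability that any false codeword reaches $3R$ is at most $1/3$.

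The following events each have probability $1-o(1)$.

- The true codeword is below the threshold at $1-\delta$ and above it at $1+\delta$. This follows from Chebyshev's inequality, since $\delta m\gg\sqrt m$.
- Every $Z_a$ moves by at most $m^{-3/2}$ between consecutive inspections. This follows from Gaussian tails. Each increment of $\log\Lambda$ is then at most $2m^{-1/2}$.
- The bin counts for the true signs are at least $c_1m^{1/3}$ at every inspection. For a small absolute $c_1$, each count is binomial with mean at least $2c_1m^{1/3}$. Chernoff's inequality and a union bound apply.

On their intersection, unless a false codeword reaches the threshold, the true index is named and the record is good. Averaging yields a suitable fixed codebook. ∎

### S.3.3 Step 2: Linking the Pools to the Target

If both records are good, select $m'$ disjoint pairs $(a,a')$ such that
$$\hat w^{(2)}_a=1,\qquad\hat w^{(3)}_{a'}=-1,$$
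and the stopped values $Z_a^{(2)}$ and $Z_{a'}^{(3)}$ share a bin. Otherwise select any $m'$ disjoint pairs. Fixed rules resolve all choices.

Giving an action *mass* $w$ means pulling it $\lceil wn\rceil$ times. Complete the log as follows.

1. For $j<k$, each vertex of $L_j$ spreads mass one uniformly over the actions that contain it and have all other indices in $L_{j+1}$.
2. Each mode-1 vertex $v$ of $L_k$ spreads mass one uniformly over the actions $(v,a,a',i_4,\dots,i_d)$, where $(a,a')$ is selected and $i_4,\dots,i_d\in O$.
3. Each vertex of $L_k$ outside mode 1, and each pool vertex outside modes 2 and 3, is anchored with total mass one.
4. Mass $|O|$ is spread uniformly over $O^d$.

Every pull in items 1, 3, and 4 has mean exactly one throughout $\Theta$. The total number of pulls is $n(p+O(m))\le2pn$.

### S.3.4 Step 3: Tangent Information

Every positive mass is at least $p^{-d}$. Rounding and incomplete anchoring cycles therefore change the masses by relative error $O(p^{-4})$, which we absorb below.

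Let $\Delta_i=g(i)$ be any tangent tensor, and let $|g|$ be the Euclidean norm over vertices. Add constants with zero sum so that all $g_j$ have the same bulk sum $G$. Put
$$\mathcal N=|g|^2+d(d-1)G^2/|O|\ \ge |g|^2.$$
The full sums $G_j=\sum_ag_j(a)$ satisfy $|G_j-G|\le\sqrt{2m}\,|g|$,and $|G|\le\sqrt p\,|g|$. Hence
$$p^{1-d}\|\Delta\|_F^2=|g|^2+p^{-1}\sum_{j\ne l}G_jG_l=(1+O(1/\log p))\,\mathcal N.\tag{8}$$

Each pull outside item 4 has an *owner*: the vertex being anchored or spreading mass. Every non-bulk vertex owns total mass $1+O(1/\log p)$.

For an owned pull, write $g(I_t)=A_t+B_t+C_t$. Here $A_t$ is the owner's value, $B_t$ is the sum over the other non-bulk vertices, and $C_t$ is the sum over bulk vertices. For item 4, set $A_t=g(I_t)$ and $B_t=C_t=0$. With $\|A\|_n^2=n^{-1}\sum_tA_t^2$,
$$\|A\|_n^2=(1+O(1/\log p))\,\mathcal N,\qquad\|C\|_n^2\le C(m/p)|g|^2.$$

By Cauchy–Schwarz, the owners in $L_j$ contribute at most $b^2\ell_j/\ell_{j+1}\le\rho^2$ times the squared norm of $g$ on $L_{j+1}$ to $\|B\|_n^2$. Item 2 contributes at most $2\ell_k/m'\le\rho^2$ times its squared norm on the pools. These sets are disjoint, so $\|B\|_n\le(\rho+O(p^{-4}))|g|$.

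The triangle inequality and (8) now give
$$\left|\Big(\frac{\sum_t\Delta_{I_t}^2}{np^{1-d}\|\Delta\|_F^2}\Big)^{1/2}-1\right|\le\rho+O(1/\log p).$$
The implied constant does not depend on $C_1$. Choose $C_1$ so that the right side is at most $\rho_*-1/\log p$. Since $(1+\rho_*)^2/(1-\rho_*)^2=\kappa$, condition (1) follows for every log.

### S.3.5 Step 4: Two Overlapping Mixtures

Define two priors, with independent pools.

- Under $\Pi_-$, take $z=-1$, draw $\vartheta^{(2)}$ using a uniform codebook index, and draw $\vartheta^{(3)}$ uniformly from $\{\pm1\}^m$.
- Under $\Pi_+$, take $z=1$ and interchange the two pool distributions.

Restrict each experiment to the event that its coded pool has a good record and names the true index. The two pool records then have measure $\nu\otimes\mathbb P_0$ under $\Pi_-$ and $\mathbb P_0\otimes\nu$ under $\Pi_+$. By Lemma S.2, both measures dominate
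$$\frac{\nu\otimes\nu}{3+o(1)},$$
whose mass is at least $4/27-o(1)$.

Fix two good records and condition on the same restrictions. Among the remaining pulls, only item 2 depends on the parameter. Its exponent is
$$z+\vartheta_a^{(2)}+\vartheta_{a'}^{(3)}=\begin{cases}\vartheta_{a'}^{(3)}&\text{under }\Pi_-,\\ \vartheta_a^{(2)}&\text{under }\Pi_+.\end{cases}$$

The stopping rule depends only on observations. Given its record, the uncoded pool therefore has independent signs, with probabilities proportional to $\exp\{\vartheta_aZ_a(\hat\tau)\}$. Paired natural parameters differ by at most $m^{-2/3}$. A sign has variance at most one, so the Kullback–Leibler divergence between the two product laws is at most $m\cdot m^{-4/3}/2=o(1)$.

By Pinsker's inequality and data processing, the conditional laws of the remaining observations differ by $o(1)$ in total variation. Thus the laws of the complete log under $\Pi_-$ and $\Pi_+$ dominate a common measure of mass at least $4/27-o(1)$.

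The target equals $\exp\{zh(-b)^k\}$, so it is constant under each prior. By (7), its two values differ by
$$2\sinh(b^kh)\ge\frac{2b^k\sigma}{\sqrt n}\ge\frac{c\,p^\gamma}{\log p}\,\mathrm{se}.$$
A valid interval misses each value on mass at most $0.05$ of the common measure. It therefore contains both with $\Pi_-$-probability at least $4/27-0.1-o(1)>1/25$. Some tensor in the prior attains this probability.

Finally, $\mathcal T^\star_{p,\dots,p}=1$ throughout $\Theta$, which proves the statement for the gap. ∎

## S.4 PROOF OF THE GENERAL-RANK BOUNDS

On $\mathbb T$, define
$$V\Delta=\frac1N\sum_t\omega_t\Delta_{I_t}\mathcal P\mathcal A(I_t),\qquad S=\frac1N\sum_t\omega_t\xi_t\mathcal P\mathcal A(I_t).$$
Then $\Delta_\xi=V^{-1}S$, and $I\preceq V\preceq\kappa I$ on $\mathcal D$. Apply (1) to $\mathcal P\mathcal A(i)$, and use (2), (4), and a union bound over $i$. Outside an event of probability $\alpha$, the event $\mathcal D$ implies
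$$\|S\|_\infty\le\eta:=C\,\mathrm{se}\sqrt{\log(p/\alpha)},\qquad\|\Delta_\xi\|_F\le\|S\|_F\le p^{d/2}\eta.$$

**Balanced slices.** Put $E=I-2V/(\kappa+1)$, so that $\|E\|_{\rm op}\le\zeta$. On $\mathcal D_1$, inequality (2) gives $\|E\Delta\|_\infty\le L\|\Delta\|_\infty$ for all $\Delta\in\mathbb T$, with $L=2+C_{d,\mu}(d+1)B$. Together with (3), this gives
$$\|E^jS\|_\infty\le\eta\min\{L^j,\ C\sqrt p\,\zeta^j\}.$$
Sum the Neumann series $V^{-1}=\frac2{\kappa+1}\sum_{j\ge0}E^j$, splitting at $j=\lceil\log p/(2\log(L/\zeta))\rceil$. The result is $\|\Delta_\xi\|_\infty\le Cp^{\gamma'}\eta$.

**Balanced pairs.** Put $\Delta_j=\mathcal P_j\Delta_\xi$ for $0\le j\le d$. For $j\ge1$, let $\Delta_{j,a}$ be the restriction of $\Delta_j$ to the slice $i_j=a$. This tensor is tangent because it comes from perturbing one factor row. Incoherence gives
$$|\Delta_j(i)|^2\le Cp^{1-d}\|\Delta_{j,i_j}\|_F^2,\qquad|\Delta_0(i)|^2\le Cp^{-d}\|\Delta_\xi\|_F^2.\tag{9}$$
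On $\mathcal D_2\subset\mathcal D_1$, summing (9) against the pair and slice counts yields
$$\frac1N\sum_{t:\,(j,a)\in I_t}\omega_t(\Delta_\xi-\Delta_j)_{I_t}^2\le\frac Cp\|\Delta_\xi\|_F^2\le Cp^{d-1}\eta^2.$$
Test $V\Delta_\xi=S$ against $\Delta_{j,a}$. By (1) and Cauchy–Schwarz,
$$\|\Delta_{j,a}\|_F^2\le\langle\Delta_{j,a},V\Delta_{j,a}\rangle=\langle\Delta_{j,a},S-V(\Delta_\xi-\Delta_j)\rangle\le Cp^{(d-1)/2}\eta\,\|\Delta_{j,a}\|_F.$$
Substituting into (9) gives $\|\Delta_\xi\|_\infty\le C\eta$, which completes the proof of Theorem 3. ∎

## S.5 PROOF OF LEMMA S.1

If $P$ or $Q$ vanishes, the claim follows from Cauchy–Schwarz. Otherwise, write
$$v=(x_1,\dots,x_m,-y_1,\dots,-y_n),$$
with nonnegative $x,y$ and $m+n=b+1$. Thus $1\le m,n\le b$.

Put $\epsilon=s-1$, $q=2s-1$, $X_r=\sum x_i^r$, and $Y_r=\sum y_j^r$. We must show $sF\ge G$, where
$$F=(X_1-Y_1)(X_q-Y_q),\qquad G=P^2+Q^2-(\lambda+1/\lambda)PQ.$$
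Both expressions are symmetric under interchanging $x$ and $y$.

### S.5.1 Step 1: A Sufficient Condition

Suppose $X_1\ge Y_1$. Rescale so that $X_1=1$ and $Y_1=z\le1$. Put $w=y/z$, $Z=z^s$, and $M_r=\sum_jw_j^{1+r\epsilon}$. Then $Q=ZM_1$, $Y_q=z^\epsilon ZM_2$, and $1/\lambda\le P\le1$.

Cauchy–Schwarz gives $X_q\ge P^2$ and $M_1^2\le M_2$. Convexity gives
$$sz^\epsilon(1-z)\le1-Z\le s(1-z).$$
Hence $sF\ge(1-Z)(P^2-ZM_2)$, and
$$sF-G\ge Z\sum_jw_j(\lambda P-w_j^\epsilon)(w_j^\epsilon-P/\lambda).\tag{10}$$
If the nonzero $y_j$ are all equal, their values $w_j^\epsilon$ lie in $[1/\lambda,1]$. Every summand in (10) is then nonnegative.

### S.5.2 Step 2: Reduction to Equal Positive Coordinates

Fix $m,n,P,Q$, and minimize $F$ over the compact set $\{x,y\ge0:X_s=P,\ Y_s=Q\}$. It suffices to treat a minimizer. By symmetry, assume $X_1\ge Y_1$ there. By Step 1, we may also assume that $y_1,y_2$ are positive and distinct.

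The Lagrange condition says that
$$(X_q-Y_q)y_j^{-\epsilon}+q(X_1-Y_1)y_j^\epsilon$$
has the same value for $j=1,2$. Therefore
$$X_q-Y_q=q(X_1-Y_1)(y_1y_2)^\epsilon.\tag{11}$$
In particular $F\ge0$, so only the case $G>0$ remains. Since $Q\le Y_1^s\le X_1^s\le\lambda P$, this case requires $P>\lambda Q$.

Every feasible $x$ now satisfies $X_1^s\ge P>\lambda Q\ge Y_1^s$. Thus
$$F\ge(X_1-Y_1)(P^2/X_1-Y_q).$$
The right side is concave in $X_1\in[P^{1/s},m^{1-1/s}P^{1/s}]$. At the two endpoints, equality is attained by a vector with one nonzero coordinate and by a constant vector, respectively. We may replace $x$ by one of these vectors and still have a minimizer, for which (11) again holds.

The first choice is impossible, because it gives
$$X_q-Y_q\ge X_1^q-Y_1^q\ge q(X_1-Y_1)Y_1^{2\epsilon}>q(X_1-Y_1)(y_1y_2)^\epsilon.$$
Hence $x$ is constant and $m,n\ge2$. In particular, $b\ge3$.

### S.5.3 Step 3: The Remaining Case

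In the normalization of Step 1, $P=m^{-\epsilon}$. Put $a_j=mbw_j$, so that $\sum_ja_j=mb\le b^2$. The sum in (10) is a positive multiple of $\sum_j\psi(a_j)$, where
$$\psi(a)=\frac{a(a^\epsilon-1)(\lambda^2-a^\epsilon)}{\epsilon(\lambda^2-1)}.$$

For $1\le a\le mb$, convexity of the exponential gives
$$\psi(a)\ge\frac{a\log a\,\log(b^2/a)}{2\log b}.$$
If $a\le b$, this is at least $(a-1)/2$. If $a\ge b$, it is at least $\frac a2\log(b/m)\ge a(n-1)/(2b)$. In both cases, $\psi(a)\ge(n-1)(a-1)/(2b)$. Since $mb-n\ge b+1$,
$$\sum_{a_j\ge1}\psi(a_j)\ge(n-1)\frac{b+1}{2b}.$$

At most $n-1$ of the $a_j$ are below one. For these, use $1-a^\epsilon\le\epsilon\log(1/a)$ and $\lambda^2-1\ge2\epsilon\log b$ to obtain
$$-\psi(a)\le a\log(1/a)+\frac{a\log^2a}{2\log b}\le\frac1e+\frac2{e^2\log b}.$$
The last expression is below $0.615$ for $b\in\{3,4\}$, below $0.537$ for $5\le b\le7$, and below $1/2$ for $b\ge8$. In every case it is less than $(b+1)/(2b)$. Thus $\sum_j\psi(a_j)\ge0$, and (10) proves the lemma. ∎
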